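# Smoothed Non-Stationary Multi-Objective Multi-Armed Bandit: Every Objective Lowers the Regret Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a bandit problem with $D$ objectives whose mean rewards jump and drift arbitrarily, with total variation $V$ over $T$ rounds. The worst-case Pareto regret is of order $V^{1/3}T^{2/3}$ for every $D$. We show that this rate is unstable. Let one random affine map, within a fixed but arbitrarily small distance of the identity, act on the whole sequence of means. The minimax expected Pareto regret is then, up to logarithmic factors,

$$V^{\frac{D+1}{D+2}}\;T^{\frac{1}{D+2}}.$$

For $D\ge2$, one policy attains this rate without knowing $V$ or the perturbation. If $D\ge2$ and there are also at most $\gamma$ breakpoints, the minimax rate is the smaller of $\gamma$ and the expression above. We assume nothing about the size or spacing of the changes.

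## I. Introduction

In the multi-armed bandit (MAB) problem, an agent repeatedly pulls one of several arms and observes only the reward of that arm. Its regret is the loss it accumulates relative to an agent that knows the mean rewards.

A reward often has several components. In joint communication and sensing (JCAS), for instance, one waveform determines both a data rate and a detection probability. In [2], the authors formalize the multi-objective MAB (MoMAB) and its Pareto regret, which [3] relates to the regret in each single objective. For stationary rewards, [4] bounds the Pareto regret through the objective with the best-separated top arm, and [5] shows that additional objectives can simplify best-arm identification.

Non-stationarity is expensive even with one objective. Two breakpoints already force regret of order $\sqrt T$, because an arm can improve while it is not observed [6]. Under a variation budget $V$, the minimax regret is of order $V^{1/3}T^{2/3}$ [7]. Up to logarithms, the optimal rates are attainable without knowing the amount of change [8], [9]. They carry over to MoMAB, since the agent can follow one objective and the environment can make all objectives identical.

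In [1], Rezaei Balef and Maghsudi combine a Pareto upper confidence bound policy with a change detector. They state a regret bound of order $\gamma\log(T/\gamma)$ for $\gamma$ breakpoints. Their analysis charges each breakpoint with the delay of detecting a change of some minimum size, which presumes that the change reaches an arm being pulled. By [6], such a bound cannot hold in every environment. Their work thus leaves a basic question: *in a typical environment, how much does the reward vector of the pulled arm reveal about changes elsewhere?*

The closest earlier results concern one objective and assume *global* changes, which move all arms together. In [10], the authors obtain gap-dependent logarithmic regret under further separation and detectability conditions. In [11], the authors also treat gradual global changes, with a bound that corresponds to $V^{1/3}T^{2/3}$. In [12], the means follow independent Brownian motions and are not chosen by an adversary.

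We answer the question through smoothed analysis [13], which [14] applies to greedy contextual bandits. The adversary chooses any sequence of means, and one small random affine perturbation then couples the means. We determine the minimax regret in this model up to logarithmic factors.

| Environment | Regret under variation $V$ |
|---|---|
| Worst case, any $D$ [7] | $V^{1/3}T^{2/3}$ |
| Smoothed, $D=1$ | $V^{2/3}T^{1/3}$ |
| Smoothed, $D=2$ | $V^{3/4}T^{1/4}$ |
| Smoothed, general $D$ | $V^{(D+1)/(D+2)}T^{1/(D+2)}$ |

We first design a policy for known $V$. We then remove that knowledge for $D\ge2$ and prove a matching lower bound. The main difficulty is that the perturbation is drawn only once. Hence a change that is invisible once is invisible whenever it recurs, and no randomness is renewed at a restart.

## II. Tolerant Elimination Policy for Smoothed MoMAB

There are $K\ge2$ arms, $D\ge1$ objectives, and a known horizon $T\ge2^{D+2}$. At time $t$, the agent pulls arm $I_t$ and observes $X_t\in[0,1]^D$. Given the environment, the past, and $I_t=k$, the mean of $X_t$ is the row $\mu_k(t)$ of a matrix $\mu(t)\in[0,1]^{K\times D}$. Superscripts index objectives, and $\|\cdot\|$ is the largest absolute entry.

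**Definition 1** (Pareto Regret [2]). The Pareto gap of arm $k$ under a mean matrix $x$ is $\Delta_k(x)=\max_i\min_j(x_i^j-x_k^j)$. The regret is

$$R(T)=\mathbb E\sum_{t=1}^T\Delta_{I_t}(\mu(t)).$$

**Definition 2** (Smoothed Environment). Fix $\sigma\in(0,1/10]$. An adversary chooses nominal means $m(1),\dots,m(T)\in[0,1]^{K\times D}$. Then $b\in\mathbb R^{KD}$ and $G\in\mathbb R^{KD\times KD}$ are drawn once, with independent entries uniform on $[0,1]$. Viewing mean matrices as vectors, the true means are $\mu(t)=\Theta(m(t))$, where

$$\Theta(x)=(1-\sigma)x+\frac\sigma2\Big(b+\frac{Gx}{KD}\Big).$$

The environment has *variation at most $V$* if $\sum_{t\ge2}\|m(t)-m(t-1)\|\le V$. A *breakpoint* is a time $t$ with $m(t)\ne m(t-1)$.

The expectation in $R(T)$ includes the draw of $\Theta$. The map $\Theta$ sends the unit cube into itself, and on that cube

$$\|\Theta(x)-x\|\le\sigma,\qquad \tfrac12\|x-y\|\le\|\Theta(x)-\Theta(y)\|\le\|x-y\|.\tag{1}$$

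Thus the perturbation preserves the breakpoints, and it preserves the variation within a factor of two.

We assume $1\le V\le T$ and write

$$\lambda=\frac{D+1}{D+2},\qquad \Psi=V^{\lambda}T^{1-\lambda}.$$

The notation $\lesssim$ hides constants that depend only on $K$, $D$, and $\sigma$.

### A. Tolerant Elimination Policy

The policy has a block length $n$ and a tolerance $\kappa\in\{0\}\cup\{2^{-1},2^{-2},\dots\}$. Define

$$L=\lceil\log(8KDT^4)\rceil,\qquad\Lambda=12KL,\qquad
\tau(r)=\begin{cases}\kappa,&D=1,\\ \kappa\sqrt r,&D\ge2.\end{cases}$$

Let $p_t(k)$ be the probability of pulling arm $k$ at time $t$. For a time interval $J$, put

$$\hat\mu_k(J)=\frac1{|J|}\sum_{t\in J}\frac{X_t\mathbf 1\{I_t=k\}}{p_t(k)},\qquad e(J)=\frac12\sqrt{\frac{\Lambda}{|J|}}.$$

Time is divided into consecutive blocks of $n$ rounds. The policy starts a new *epoch* of **Algorithm 1** at the beginning of each block and after each alarm. An alarm ends the current epoch immediately.

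---

**Algorithm 1: Tolerant Elimination (one epoch)**

Initialize the resolution $r=1$ and the live set $S=[K]$. For every arm, set the snapshot $\nu_k=0$ and the radius $r_k=1$. For every objective, set $S^j=[K]$.

For $h=0,1,\dots$, run a *stage* of $\Lambda4^h$ rounds as follows.

1. *Play.* In each round, give arm $k$ probability $q_k=1/(K4^hr_k^2)$. Add the remaining probability to the first arm of $S$.
2. *Detect.* After each round, raise an alarm if some $i\in S$ and some elapsed intervals $J,J'$ of the epoch, both of length at least $\Lambda$, satisfy
$$\|\hat\mu_i(J)-\hat\mu_i(J')\|>\tau(r)+e(J)+e(J').$$
3. *Audit.* When the stage $J$ is complete, raise an alarm if $\|\hat\mu_k(J)-\nu_k\|>3r_k$ for some arm $k$.
4. *Update.* After the audit, if $|S|>1$:
   - Halve $r$. For all $k\in S$, set $\nu_k=\hat\mu_k(J)$ and $r_k=r$.
   - Delete from each $S^j$ the arms $k$ with $\nu_k^j<\max_{i\in S^j}\nu_i^j-12r$. Set $S=\bigcup_jS^j$.
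   - If some $S^j$ is a singleton, set $S=S^j$. Otherwise, if $r\le\kappa$, keep only the first arm of $S$.

---

The components are familiar: successive elimination [15], resampling of poor arms at gap-dependent rates [16], and comparison of windows [17], [11]. Committing to the winner of one objective follows [4]. The tolerance makes the detector ignore small changes even when they are statistically significant.

**Theorem 1** (Regret Bound of Tolerant Elimination).

(i) Let $D\ge1$, $\kappa>0$, and $n=\kappa^{-(D+1)}$. If the variation is at most $V$, then

$$R(T)\lesssim\big(T\kappa^{D+1}+V/\kappa\big)\log^3T.$$

In particular, $\kappa\asymp(V/T)^{1/(D+2)}$ gives $R(T)\lesssim\Psi\log^3T$.

(ii) Let $D\ge2$, $\kappa=0$, and $n=T$. If there are at most $\gamma\ge1$ breakpoints, then $R(T)\lesssim\gamma\log^3T$.

The exponent balances three costs. There are about $T/n$ scheduled restarts and $V/\kappa$ alarms. In addition, a large change stays within the tolerance in all $D$ observed objectives with probability about $\kappa^D$, and it then persists for up to $n$ rounds. This costs $Vn\kappa^D$.

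## III. MoMABs with Unknown Variation

Alarms can badly underestimate $V$, since all the large changes may be invisible on the pulled arm. **Algorithm 2** therefore supplements Algorithm 1 with random probes. Exploration at randomly chosen scales also appears in [8], [9]. Our probes are designed to measure the *squared* oscillation of the means within a block, at a polylogarithmic expected cost per block. The factor $\sqrt r$ in the tolerance makes this quantity control the cost of invisible changes.

---

**Algorithm 2: Adaptive Tolerant Elimination**

At *level* $\kappa$, use $n=\kappa^{-(D+1)}$ and the guess $\hat V_\kappa=T\kappa^{D+2}$. Blocks are counted from time 1, so the blocks of different levels are nested. Start at the smallest $\kappa\in\{2^{-1},2^{-2},\dots\}$ with $\hat V_\kappa\ge1$.

1. At the start of each block $B$, independently draw $s,s'$ uniformly from $B$ and a precision $\epsilon$ with $\mathbb P\{\epsilon=2^{-l}\}=3\cdot4^{-l}$, $l\ge1$. Let $W,W'$ be the intervals of length $\Lambda/\epsilon^2$ that start at $s,s'$.
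2. If $W,W'\subseteq B$, pull arms uniformly at random during $W\cup W'$. Once both are complete, record a *hit* if $\|\hat\mu(W)-\hat\mu(W')\|>2\epsilon$.
3. In all other rounds, run Algorithm 1. Start a new epoch after every block boundary, alarm, probe window, or change of level.
4. Keep two counters for the level: the number of hits, and the sum of $\tau(r)$ over its alarms. Suppose that $\kappa<1/2$ and that the first exceeds $4\hat V_\kappa+L$ or the second exceeds $\hat V_\kappa$. Then immediately cancel any pending probe, double $\kappa$, and reset both counters.

---

**Theorem 2** (Regret Bound with Unknown Variation). Let $D\ge2$. Algorithm 2 uses only $K$, $D$, and $T$. For every $V\in[1,T]$ and every smoothed environment with variation at most $V$, it satisfies

$$R(T)\lesssim V^{\frac{D+1}{D+2}}\,T^{\frac1{D+2}}\log^4T.$$

## IV. Optimality and a Toy Example

**Theorem 3** (Lower Bound). Let $D\ge1$ and $3\le V\le\gamma\le T$, and let the rewards have independent Bernoulli entries. For every policy, some nominal sequence with variation at most $V$ and at most $\gamma$ breakpoints yields

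$$R(T)\gtrsim\min\{\gamma,\Psi\}.$$

This holds even if the agent knows $\Theta$.

Theorems 1 and 3 give the following characterization.

**Corollary 1** (Minimax Smoothed Pareto Regret). Let $3\le V\le\gamma\le T$, and let $R^*$ be the minimax regret over nominal sequences with variation at most $V$ and at most $\gamma$ breakpoints. For $D\ge2$,

$$\min\{\gamma,\Psi\}\lesssim R^*\lesssim\min\{\gamma,\Psi\}\log^3T.$$

For $D=1$, the same holds when the breakpoints are unrestricted, that is, for $\gamma=T$.

Hence the polylogarithmic cost per breakpoint sought in [1] is attainable in every smoothed multi-objective environment. Under drift, a polynomial cost remains, and every further objective reduces its exponent.

**Toy Example:** Consider a JCAS transmitter that chooses among $K$ beams and observes decoding success and detection success, so that $D=2$. Suppose that motion changes the nominal means by at most $\delta\in[1/T,1]$ per slot. The worst-case theory guarantees an average Pareto gap of order $\delta^{1/3}$. If weak coupling between the beams is modeled by Definition 2, Algorithm 2 guarantees $O(\delta^{3/4}\log^4T)$ without knowing $\delta$. A third coupled objective improves the exponent to $4/5$.

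## V. Conclusions

We determined the minimax Pareto regret of smoothed non-stationary MoMABs up to logarithmic factors. For two or more objectives, we attained the variation rate without knowing the variation. The number of objectives, which does not affect the worst-case exponent, determines the smoothed one.

The results concern fixed $K$, $D$, and $\sigma$, and an adversary that acts before the perturbation is drawn. For fixed $D$, the constants in the upper bounds are polynomial in $K$ and $1/\sigma$, with degrees that grow with $D$. Their optimal form remains open, as do the exact logarithmic factors and adaptation to $V$ when $D=1$.

## Appendix

### A. Definitions

For an interval $J$, let $\bar m(J)$ and $\bar\mu(J)=\Theta(\bar m(J))$ be the time averages. Let $V(J)$ be the variation of $m$ within $J$. Any two averages of $m$, or of $\mu$, over subintervals of $J$ differ by at most $V(J)$.

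**Definition 3** (Margin [4]). The margin of a mean matrix is its largest top-two gap,

$$g(x)=\max_j\max_i\min_{k\ne i}(x_i^j-x_k^j).$$

Both $g$ and $\Delta_k$ are 2-Lipschitz. Also, $\Delta_k(x)\le\max_ix_i^j-x_k^j$ for every $j$.

**Definition 4** (Admissible Interval). Fix $n$ and a time $t$. An interval $J$ that ends before $t$ has *depth* $u(J)=t-\min J$. It is *admissible* if it lies in the block of $t$ and $|J|\ge u(J)/5$. Put

$$d_t(J)=\|\bar m(J)-m(t)\|,\qquad Y_t=\max_{J\text{ admissible}}d_t(J),$$

with $Y_t=0$ if no interval is admissible. These quantities are deterministic.

### B. Inequalities

The first lemma is a small-ball estimate of the kind used for generic embeddings [18].

**Lemma 1** (Anti-Concentration). Fix mean matrices $x$ and $y\ne z$, and numbers $\alpha,\beta\ge0$. Then $\mathbb P\{g(\Theta(x))\le\alpha\}\lesssim\alpha^D$, and

$$\mathbb P\Big\{g(\Theta(x))\le\alpha,\ \min_i\|\Theta(y)_i-\Theta(z)_i\|\le\beta\|y-z\|\Big\}\lesssim(\alpha\beta)^D.$$

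*Proof.* If $g\le\alpha$, then every objective has two arms within $\alpha$ of each other. Given $G$, the entries of $\Theta(x)$ are independent and uniform on intervals of length $\sigma/2$. Hence $\mathbb P\{g(\Theta(x))\le\alpha\mid G\}\le(2K^2\alpha/\sigma)^D$.

The second condition depends only on $G$. Choose a coordinate $c$ with $|y_c-z_c|=\|y-z\|$, and condition on all columns of $G$ except $c$. The entries of $\Theta(y)-\Theta(z)$ are then independent and uniform on intervals of length $\sigma\|y-z\|/(2KD)$. So this condition has probability at most $K(4KD\beta/\sigma)^D$. Multiply the two bounds. ∎

**Lemma 2** (Concentration). For any policy, the following event $\mathcal E$ has probability at least $1-1/(4T)$. For every interval $J$, arm $k$, and integer $l\ge0$ such that $|J|\ge\Lambda4^l$ and $p_t(k)\ge4^{-l}/K$ throughout $J$,

$$\|\hat\mu_k(J)-\bar\mu_k(J)\|\le2^le(J).$$

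*Proof.* Consider a sum of martingale differences that are bounded in absolute value by $c$ and have total conditional variance at most $v$. By Freedman's inequality [19], its absolute value exceeds $x$ with probability at most $2\exp(-x^2/(2v+2cx/3))$.

Condition on $\Theta$, and put $q=4^{-l}/K$ and $\varepsilon=2^le(J)\le1/2$. Apply the inequality to

$$\mathbf 1\{p_t(k)\ge q\}\Big(\frac{X_t^j\mathbf 1\{I_t=k\}}{p_t(k)}-\mu_k^j(t)\Big),\qquad t\in J,$$

with $c=1/q$, $v=|J|/q$, and $x=|J|\varepsilon$. The failure probability is at most $2\exp(-|J|q\varepsilon^2/3)=2e^{-L}$. There are at most $KDT^3$ choices of $(J,k,j,l)$. ∎

We use two more standard inequalities. If $H$ is a sum of independent Bernoulli variables, then $\mathbb Ee^{H}\le e^{2\mathbb EH}$ and $\mathbb Ee^{-H}\le e^{-\mathbb EH/2}$. Hence

$$\mathbb P\big\{\tfrac12\mathbb EH-L\le H\le2\mathbb EH+L\big\}\ge1-2e^{-L}.\tag{2}$$

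The Hardy–Littlewood maximal inequality [20] states that, with an absolute constant $C$, every $f:\mathbb Z\to[0,\infty)$ satisfies

$$\sum_t\Big(\sup_{u\ge1}\frac1u\sum_{s=t-u}^{t-1}f(s)\Big)^2\le C\sum_tf(t)^2.\tag{3}$$

### C. Proof of Theorem 1

To reuse the argument in Theorem 2, we analyze a *run*, meaning the rounds that Algorithm 1 plays with a fixed pair $(n,\kappa)$. A run may start, pause, and stop at data-dependent times. We require only that each epoch lies in one block, and that at most four epochs per block end without an alarm.

In stage $h$, we have $r_k\ge r\ge\max\{2^{-h},\kappa\}$, and $r_k=r$ for live arms. Thus $q_k\le1/K$ and $\tau(r)\le r$. While $|S|>1$, we have $r=2^{-h}$. Since $S$ only shrinks, each live arm has had probability at least $1/K$ throughout the epoch. Therefore, on $\mathcal E$:

- each estimate used by the detector has error at most $e(J)$;
- each stage estimate of arm $k$ has error at most $r_k/2$, by Lemma 2 with $2^l=2^hr_k$.

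**Lemma 3** (Confidence Boxes). At any point of an epoch, let

$$\mathcal C=\{x\in[0,1]^{K\times D}:\|x_k-\nu_k\|\le6r_k\text{ for all }k\}.$$

(a) Every $x\in\mathcal C$ satisfies $g(x)\le48r$ and $\Delta_k(x)\le48r_k$ for all $k$. If $S=\{i\}$ and $r>\kappa$, then $\Delta_i(x)=0$.

(b) On $\mathcal E$, the last stage $J$ that passed its audit satisfies $\|\bar\mu_k(J)-\nu_k\|\le4r_k$ for all $k$. In particular, $\bar\mu(J)\in\mathcal C$.

(c) On $\mathcal E$, an alarm at resolution $r$ implies that $m$ varies by more than $\tau(r)$ within the epoch.

*Proof.* (a) An update moves $\nu_k$ by at most $3r_k$ and halves $r_k$. The boxes are therefore nested, and $x$ belongs to all earlier ones.

Let $i$ maximize $x_i^j$, and consider an update that sets the resolution to $r'$. If $i\in S^j$ before the update, then every $k\in S^j$ satisfies

$$\nu_i^j\ge x_i^j-6r'\ge\nu_k^j-12r'.$$

By induction, $i$ is never deleted from $S^j$. Every arm $k$ that survives in $S^j$ therefore satisfies

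$$x_k^j\ge\nu_k^j-6r'\ge\nu_i^j-18r'\ge x_i^j-24r'.$$

If $r_k<1/2$, then arm $k$ survived in some $S^j$ at resolution $2r_k$, so $\Delta_k(x)\le48r_k$. If $r<1/2$, then two arms survived in every $S^j$ at resolution $2r$, so $g(x)\le48r$. For larger radii these bounds are trivial. Finally, if $|S|=1$ and $r>\kappa$, then $S=S^j$ for some $j$, so its arm maximizes objective $j$.

(b) An arm updated after $J$ has error at most its new radius. For any other arm, the audit gives the bound $3r_k+r_k/2$.

(c) A detector alarm implies that two true averages differ by more than $\tau(r)$. An audit alarm is impossible in stage 0, where $\|\hat\mu_k\|\le3/2$. In later stages, $\nu_k$ is within $r_k$ of a true average over an earlier stage. An audit alarm then implies that two true averages differ by more than $3r_k/2\ge\tau(r)$. ∎

**Regret decomposition.** For a round $t$ in stage $h\ge1$, let $J_t$ be the preceding stage. It is admissible, since $u(J_t)<5|J_t|$. Put $z_t=d_t(J_t)$, and call $t$ *stale* if $z_t\ge r$. No other rounds are stale. We claim that, on $\mathcal E$,

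$$\sum_kp_t(k)\Delta_k(\mu(t))\le\frac{96}{4^hr}+48\kappa\,\mathbf 1\{g(\mu(t))\le48\kappa\}+50z_t\mathbf 1\{t\text{ stale}\}.\tag{4}$$

This is trivial for $h=0$. For $h\ge1$, note that $\sum_kq_kr_k\le1/(4^hr)$.

- If $t$ is stale, Lemma 3 and (1) give $\Delta_k(\mu(t))\le48r_k+2z_t$. The arm that receives the remaining probability has radius $r\le z_t$, and (4) follows.
- If $t$ is not stale, then $\mu(t)\in\mathcal C$, so the probabilities $q_k$ contribute at most $48/(4^hr)$. When $|S|>1$, the remaining probability contributes at most $48r=48/(4^hr)$. When $|S|=1$, it contributes zero unless $r=\kappa$, and then the second term of (4) covers it.

Lemma 3 also shows that, on $\mathcal E$,

$$t\text{ stale}\quad\Longrightarrow\quad g(\mu(t))\le48r+2z_t\le50z_t.\tag{5}$$

Among the epochs whose final resolution is $r$, let $N_r$ count those that end with an alarm, and let $N_r'$ count the others. There are $O(L)$ possible resolutions and $O(L)$ stages per epoch. The first term of (4) sums to at most $96\Lambda/r$ per stage. By Lemma 1, the expected regret of the run on $\mathcal E$ is therefore at most a constant times

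$$L^2\sum_r\frac{\mathbb E[(N_r+N_r')\mathbf 1_{\mathcal E}]}r+T\kappa^{D+1}+\sum_tZ_t,\qquad Z_t=\mathbb E[z_t\mathbf 1\{t\text{ stale}\}\mathbf 1_{\mathcal E}].\tag{6}$$

The next two lemmas reduce events about the run to events about $\Theta$ at deterministic points. They need no independence between $\Theta$ and the restart times.

**Lemma 4** (Number of Epochs). With the convention $V/0=\infty$,

$$\mathbb E[N_r\mathbf 1_{\mathcal E}]\lesssim r^D\Big(\frac Vr+\min\Big\{\gamma,\frac V{\tau(r)}\Big\}\Big),\qquad
\mathbb E[N_r'\mathbf 1_{\mathcal E}]\lesssim r^D\Big(\frac Vr+\frac Tn\Big).$$

*Proof.* A sequence with variation at most $V$ can be split into intervals of variation at most $\delta$ using at most $V/\delta$ cuts, all at its breakpoints. Indeed, cut whenever the next step would raise the variation of the current interval above $\delta$.

Let $r=2^{-h-1}$, and extend $m$ by $m(T)$ beyond time $T$. Let $y(s)$ be the average of $m$ over the interval that would be stage $h$ of an epoch starting at $s$. The sequence $y$ is an average of shifts of $m$, so its variation is at most $V$. Split $[T]$ into deterministic pieces on which $y$ varies by at most $r$.

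Suppose that an epoch with final resolution $r$ starts at $s$. On $\mathcal E$, Lemma 3 gives $g(\Theta(y(s)))\le48r$. Hence $g(\Theta(y(s_0)))\le50r$ at the first time $s_0$ of the piece. By Lemma 1, any given piece contains such a start with probability $\lesssim r^D$. This remains true under deterministic refinement.

For $N_r$, refine the pieces so that $m$ varies by at most $\tau(r)$ on each. By Lemma 3(c), an epoch counted by $N_r$ must leave the piece in which it starts. So at most one starts in each piece. For $N_r'$, refine at the block boundaries instead. Then at most four counted epochs start in each piece.

Counting the pieces proves both bounds. For $r=1$, use the same counts without $y$. ∎

**Lemma 5** (Cost of Undetected Change). We have $Z_t\lesssim Y_t\tau(Y_t)^D+w_t$, where the $w_t\ge0$ are deterministic and

$$\sum_tw_t\lesssim\begin{cases}V\sqrt{nL},&D=1,\\ VL^2,&D\ge2.\end{cases}$$

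*Proof.* Fix $t$. For each $\rho\in\{1,1/2,1/4,\dots\}$ with $\rho\le Y_t$, choose an admissible interval $J^\rho$ of minimal depth among those with $d_t\ge\rho$. Put

$$u_\rho=u(J^{\rho/2}),\qquad J=J^\rho,\qquad J'=[t-u_\rho+1,\,t-1].$$

All these choices are deterministic. Let $F_\rho$ be the event that $\mathcal E$ holds, $t$ is stale, and $\rho\le z_t<2\rho$. We show that

$$\mathbb P(F_\rho)\lesssim\tau(\rho)^D+\min\{1,\Lambda/u_\rho\}^{D/2}.\tag{7}$$

This is trivial if $u_\rho<5\Lambda$, so assume otherwise. Both $J$ and $J'$ then have length at least $u_\rho/5\ge\Lambda$. The interval $J'$ is admissible and has depth less than $u_\rho$. By minimality, $d_t(J')<\rho/2$, so

$$\|\bar m(J)-\bar m(J')\|>\rho/2.$$

On $F_\rho$, minimality also gives $u_\rho\le u(J)\le u(J_t)$. Thus both intervals lie in the current epoch. Moreover, $r\le\rho$, because $r\le z_t<2\rho$ and both are powers of two. After round $t-1$, the detector used a resolution of at most $2r$ and raised no alarm. Consequently, some arm $i$ satisfies

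$$\|\bar\mu_i(J)-\bar\mu_i(J')\|\le\tau(2r)+2e(J)+2e(J')\le2\tau(\rho)+2\sqrt{5\Lambda/u_\rho}.$$

By (5), we also have $g(\mu(t))\le100\rho$. Lemma 1, applied to $m(t)$, $\bar m(J)$, and $\bar m(J')$, yields

$$\mathbb P(F_\rho)\lesssim\rho^D\bigg(\frac{\tau(\rho)+\sqrt{\Lambda/u_\rho}}{\rho}\bigg)^D,$$

which proves (7).

Now $Z_t\le\sum_{\rho\le Y_t}2\rho\,\mathbb P(F_\rho)$. The first term of (7) contributes $\lesssim Y_t\tau(Y_t)^D$. For the second, group the values of $\rho$ by the power of two $U$ with $u_\rho\le U<2u_\rho$. Write $V_t(U)=V([t-U,t]\cap[T])$. Every $\rho$ in the group satisfies

$$\rho/2\le d_t(J^{\rho/2})\le V_t(U),$$

so these values sum to at most $4V_t(U)$. We may therefore take

$$w_t=\sum_{U}V_t(U)\min\{1,\Lambda/U\}^{D/2},$$

where $U$ ranges over the powers of two from 1 to $2\min\{n,T\}$.

Finally, $\sum_tV_t(U)\le UV$. Each $U$ thus contributes at most $V\Lambda$ to $\sum_tw_t$ if $D\ge2$, and at most $V\sqrt{\Lambda U}$ if $D=1$. Summing over $U$ completes the proof. ∎

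**Completion of the proof.** The complement of $\mathcal E$ contributes at most one to the regret.

For (i), use $\tau(r)\le r$ and $r^{D-1}/\tau(r)\le1/\kappa$. By Lemma 4, the first term of (6) is $\lesssim L^3(T/n+V/\kappa)$. Since $Y_t$ is at most the variation in the block of $t$,

$$\sum_tY_t\tau(Y_t)^D\le\kappa^DnV=V/\kappa.$$

Also $\sum_tw_t\lesssim L^2V/\kappa$, because $\sqrt n=1/\kappa$ when $D=1$. This proves (i).

For (ii), each jump has size at most one, so we may take $V=\gamma$. Since $\tau=0$, (6) is

$$\lesssim L^2\sum_r\gamma r^{D-2}+\gamma L^2\lesssim\gamma L^3.\qquad∎$$

### D. Proof of Theorem 2

Let $\kappa_*=(V/T)^{1/(D+2)}$, so that $T\kappa_*^{D+1}=\Psi\ge V$. We may assume $\kappa_*\le1/2$, since otherwise $R(T)\le T\lesssim\Psi$.

**Step 1: The probes.** Draw $(s,s',\epsilon)$ in advance, independently for every block of every level. The precision satisfies

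$$x^2\le\mathbb P\{\epsilon<x\}\le4x^2\qquad(0\le x\le1).\tag{8}$$

In particular, $\mathbb P\{\epsilon<x\}\le2x$ for all $x\ge0$. On $\mathcal E$, the estimates from $W$ and $W'$ have error at most $\epsilon/2$. A hit in block $B$ therefore requires $\epsilon<V(B)$.

Call a probe window *regular* if it lies in $B$ and $m$ varies by at most $\epsilon$ on it. Call the draw *decisive* if both windows are regular and $\|m(s)-m(s')\|>8\epsilon$. In that case (1) gives $\|\bar\mu(W)-\bar\mu(W')\|>3\epsilon$. So, on $\mathcal E$, a completed decisive probe is a hit. Let $\pi_B$ be the probability that the draw for $B$ is decisive. It is deterministic.

At each level, apply (2) to the number of blocks with $\epsilon<V(B)$, whose mean is at most $2V$. Apply it also to the number of decisive draws in every sequence of consecutive blocks. Let $\mathcal E'$ be the intersection of $\mathcal E$ with all these events. A union bound gives $\mathbb P(\mathcal E')\ge1-1/T$.

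We work on $\mathcal E'$. Each level is a run in the sense of Appendix C, and the bounds there remain valid with $\mathcal E'$ in place of $\mathcal E$.

**Step 2: The levels used.** At any level there are at most $4V+L$ hits. By Lemma 3(c), the alarm counter is at most $V$. Neither threshold is exceeded unless $\hat V_\kappa<V$. As $V\ge1$, every level used satisfies

$$\kappa<2\kappa_*,\qquad\text{and hence}\qquad1\le T\kappa^{D+1}\lesssim\Psi.\tag{9}$$

There are $O(L)$ such levels. Each counter exceeds its threshold by at most one. It suffices to bound the expected regret at a fixed level $\kappa$ satisfying (9) by $O(L^3\Psi)$.

**Step 3: Exploration.** The expected number of probe rounds in a block is at most

$$\sum_{l:\,\Lambda4^l\le T}3\cdot4^{-l}\cdot2\Lambda4^l\lesssim L^2.$$

The probes thus cost $\lesssim L^2T\kappa^{D+1}\lesssim L^2\Psi$. By Lemma 4, the epochs that end without an alarm contribute to (6) at most a constant times

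$$L^2\sum_r\big(r^{D-2}V+r^{D-1}T\kappa^{D+1}\big)\lesssim L^3\Psi.$$

For the other epochs, the alarm counter gives $N_r\tau(r)\le2\hat V_\kappa$. Combining this with Lemma 4,

$$\frac{\mathbb E[N_r\mathbf 1_{\mathcal E'}]}r\lesssim\frac{\min\{\hat V_\kappa,\,r^DV\}}{\kappa r^{3/2}}\le\frac{\hat V_\kappa^{1-\lambda}(r^DV)^\lambda}{\kappa r^{3/2}}=\Psi\,r^{D\lambda-3/2}\le\Psi.$$

The last step uses $D\lambda\ge3/2$, which holds for $D\ge2$. These epochs therefore contribute $\lesssim L^3\Psi$.

**Step 4: Undetected change.** In this step, $Y_t$ is defined with the blocks of level $\kappa$ for all $t\in[T]$. We claim that on $\mathcal E'$, every round $t$ played at level $\kappa$ satisfies

$$\sum_{t'\le t}Y_{t'}^2\le C\big(L^2T\kappa+LV/\kappa\big),\tag{10}$$

where $C$ depends only on $K$ and $D$.

Consider a level $\kappa'\le\kappa$ with block length $n'$, and a block $B$ whose $n'$ rounds are all played at that level. Because blocks are nested, the admissible intervals of every $t'\in B$ lie in $B$. Fix $c\in B$ and put $f(v)=\|m(v)-m(c)\|\mathbf 1\{v\in B\}$. Then

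$$Y_{t'}\le f(t')+5\sup_{u\ge1}\frac1u\sum_{v=t'-u}^{t'-1}f(v).$$

Applying (3) and averaging over $c$ gives

$$\sum_{t'\in B}Y_{t'}^2\lesssim n'\,\mathbb E_{s,s'}\|m(s)-m(s')\|^2,\tag{11}$$

where $s,s'$ are independent and uniform in $B$.

For a given $\epsilon$, at most $\Lambda\epsilon^{-2}$ starting points give a window that leaves $B$. Each step of $m$ lies in at most $\Lambda\epsilon^{-2}$ windows, so at most $\Lambda\epsilon^{-3}V(B)$ further starting points give an irregular window. Summing over $\epsilon\ge\kappa$ with weights $3\epsilon^2$ yields

$$n'\,\mathbb P\{\epsilon\ge\kappa,\ W\text{ irregular}\}\lesssim L^2+LV(B)/\kappa.$$

By (8),

$$\pi_B\ge\tfrac1{64}\mathbb E_{s,s'}\|m(s)-m(s')\|^2-4\kappa^2-2\,\mathbb P\{\epsilon\ge\kappa,\ W\text{ irregular}\}.$$

Together with (11), this gives the deterministic inequality

$$\sum_{t'\in B}Y_{t'}^2\lesssim n'\pi_B+n'\kappa^2+L^2+LV(B)/\kappa.\tag{12}$$

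The complete blocks played at level $\kappa'$ are consecutive and contain at most $4\hat V_{\kappa'}+L+1$ hits. On $\mathcal E'$, they therefore satisfy $\sum_B\pi_B\lesssim L\hat V_{\kappa'}$. Since $n'\hat V_{\kappa'}=T\kappa'$, the first term of (12) sums to $O(LT\kappa')$ over them. Level $\kappa'$ also meets at most two incomplete blocks. These contribute at most $2n'\le2T\kappa'$ to the left side of (10).

Now sum over $\kappa'\le\kappa$. The values $\kappa'$ sum to at most $2\kappa$. The complete blocks have total length at most $T$ and total variation at most $V$, and they number at most $T\kappa^{D+1}$. This proves (10).

Both sides of (10) are deterministic. Let $t_\kappa$ be the last time at which it holds. On $\mathcal E'$, level $\kappa$ is never used after $t_\kappa$, so $Z_t=0$ for $t>t_\kappa$. Since $D\ge2$ and $Y_t\le1$, we have $Y_t\tau(Y_t)^D\le\kappa^DY_t^2$. Lemma 5 now gives

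$$\sum_tZ_t\lesssim\kappa^D\sum_{t\le t_\kappa}Y_t^2+VL^2\lesssim L^2\big(T\kappa^{D+1}+V\big)\lesssim L^2\Psi.$$

By (6), level $\kappa$ costs $O(L^3\Psi)$. Summing over the levels proves the theorem. ∎

### E. Proof of Theorem 3

We hide rare large changes among frequent small ones. The comparison between exploring and missing a change is in the spirit of [6].

**Construction.** Put

$$N=\lfloor V/3\rfloor,\qquad M=\Big\lfloor\min\big\{\gamma/N,\ (T/N)^{1/(D+2)}\big\}\Big\rfloor\ge1,\qquad\eta=\frac1{10M}.$$

Form $N$ consecutive groups of $M$ cells. Each cell has length $\ell=\lfloor T/(NM)\rfloor\ge M^{D+1}$. Independently in each group, with probability $1/2$, one uniformly chosen cell is *special*. All other cells are *ordinary*.

Let $m^0$ have all entries $1/2$ in row 1 and zeros elsewhere. For each cell, draw an independent $\xi$ uniform on $[0,1]^{K\times D}$. The nominal mean is $m^0+\eta\xi$ in an ordinary cell and $\xi$ in a special cell. Leftover rounds keep the last value. This sequence is independent of $\Theta$. It has fewer than $NM\le\gamma$ breakpoints and variation at most $N(M\eta+2)\le V$.

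**Two density bounds.** Fix any realization of $\Theta$.

In an ordinary cell, (1) gives $\mu_1\in Q:=[0.4,0.7]^D$, and all other entries are at most $0.2$. Every arm other than arm 1 thus has gap at least $0.2$. The $D\times D$ diagonal block $A$ of the linear part of $\Theta$ that belongs to arm 1 satisfies $\|Av\|\ge\|v\|/2$. Hence $|\det A|\ge2^{-D}$. Conditioning on the other rows of $\xi$ shows that $\mu_1$ has density at most $(2/\eta)^D$.

In a special cell, $\mu$ is uniform on the image of the unit cube, which has volume at most one. This image contains every $y\in[0.1,0.9]^{K\times D}$. Indeed, by (1), the continuous map $x\mapsto x-\Theta(x)+y$ sends the cube into itself, so it has a fixed point. The density of $\mu$ is therefore at least one on $[0.1,0.9]^{K\times D}$.

**Regret in one cell.** Fix a cell $c$. Let $\mathbb P_0$ be the law given that its group has no special cell, and let $\mathbb P_c$ be the law given that $c$ is special. These two cases have probabilities $1/2$ and $1/(2M)$. Let $F$ be the event that only arm 1 is pulled during $c$.

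The history before $c$ has the same law in both cases and is independent of the means in $c$. As long as only arm 1 is pulled, the observations in $c$ depend on these means only through $\mu_1$. So the conditional probability of $F$ given the means in $c$ is one and the same function $\phi(\mu_1)$ under both laws. The density bounds give

$$\mathbb P_c\big\{F,\ \mu_1\in Q,\ \mu_2\in[0.8,0.9]^D\big\}\ge10^{-KD}\int_Q\phi\ge10^{-KD}(\eta/2)^D\,\mathbb P_0(F).$$

On the event on the left, every round of the cell costs at least $0.1$. The expected regret in $c$ is consequently at least

$$\frac{1-\mathbb P_0(F)}{10}+\frac{10^{-KD}\,\ell}{(20M)^{D+1}}\,\mathbb P_0(F)\gtrsim1,$$

where we used $\ell\ge M^{D+1}$.

Summing over the cells gives regret $\gtrsim NM\gtrsim\min\{\gamma,\Psi\}$ for every $\Theta$. Averaging over $\Theta$ and exchanging expectations shows that some deterministic nominal sequence attains this bound. ∎

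## References

[1] A. Rezaei Balef and S. Maghsudi, "Piecewise-stationary multi-objective multi-armed bandit with application to joint communications and sensing," arXiv:2302.05257, 2023.

[2] M. M. Drugan and A. Nowé, "Designing multi-objective multi-armed bandits algorithms: A study," in *Proc. IJCNN*, 2013.

[3] M. Xu and D. Klabjan, "Pareto regret analyses in multi-objective multi-armed bandit," in *Proc. ICML*, 2023.

[4] C. Guan and M. Xu, "Are stochastic multi-objective bandits harder than single-objective bandits?" arXiv:2604.07096, 2026.

[5] B. Xue, J. Cheng, Y. Wan, and S. Qiu, "When more objectives make identification easier: The role of preferences and feedback," arXiv:2610.18577, 2026.

[6] A. Garivier and E. Moulines, "On upper-confidence bound policies for switching bandit problems," in *Proc. ALT*, 2011.

[7] O. Besbes, Y. Gur, and A. Zeevi, "Optimal exploration-exploitation in a multi-armed-bandit problem with non-stationary rewards," arXiv:1405.3316, 2014.

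[8] P. Auer, P. Gajane, and R. Ortner, "Adaptively tracking the best bandit arm with an unknown number of distribution changes," in *Proc. COLT*, 2019.

[9] C.-Y. Wei and H. Luo, "Non-stationary reinforcement learning without prior knowledge: An optimal black-box approach," in *Proc. COLT*, 2021.

[10] S. Mukherjee and O.-A. Maillard, "Distribution-dependent and time-uniform bounds for piecewise i.i.d bandits," arXiv:1905.13159, 2019.

[11] J. Komiyama, E. Fouché, and J. Honda, "Finite-time analysis of globally nonstationary multi-armed bandits," arXiv:2107.11419, 2021.

[12] A. Slivkins and E. Upfal, "Adapting to a changing environment: The Brownian restless bandits," in *Proc. COLT*, 2008.

[13] D. A. Spielman and S.-H. Teng, "Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time," *J. ACM*, vol. 51, 2004.

[14] S. Kannan, J. Morgenstern, A. Roth, B. Waggoner, and Z. S. Wu, "A smoothed analysis of the greedy algorithm for the linear contextual bandit problem," in *Proc. NeurIPS*, 2018.

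[15] E. Even-Dar, S. Mannor, and Y. Mansour, "Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems," *J. Mach. Learn. Res.*, vol. 7, 2006.

[16] A. Gupta, T. Koren, and K. Talwar, "Better algorithms for stochastic bandits with adversarial corruptions," in *Proc. COLT*, 2019.

[17] A. Bifet and R. Gavaldà, "Learning from time-changing data with adaptive windowing," in *Proc. SIAM Int. Conf. Data Mining*, 2007.

[18] T. Sauer, J. A. Yorke, and M. Casdagli, "Embedology," *J. Stat. Phys.*, vol. 65, 1991.

[19] D. A. Freedman, "On tail probabilities for martingales," *Ann. Probab.*, vol. 3, 1975.

[20] G. H. Hardy and J. E. Littlewood, "A maximal theorem with function-theoretic applications," *Acta Math.*, vol. 54, 1930.
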